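# Optimal intensity maps when only the mean and variance of the motion are known

Claude

*Autonomous unpublished manuscript*

## Abstract

Analytical rules for margins and edge enhancements usually assume a Gaussian motion distribution and a prescribed shape for the intensity map. We remove both assumptions. In the convolution model of dose blurring, we minimize total dose over all nonnegative maps that cover the tumour under every motion with mean zero and root-mean-square displacement at most $\sigma$. For a spherical tumour in any dimension, we solve this problem exactly. Below a size threshold, the unique optimum is a parabolic dome. Above it, the unique optimum has a single edge enhancement and a sloping margin. In one dimension the solution has a closed form, and the extra dose per edge tends to $\kappa\sigma$ for long tumours, where $\kappa=\sqrt2+\arctan(1/\sqrt2)\approx2.03$. The extra dose of the best scaled margin is unbounded. The limiting edge profile covers every tumour that is a union of balls of radius $\sigma/\sqrt2$, and it is optimal to first order in $\sigma$ for every smooth tumour. Finally, for a one-dimensional tumour with motion amplitude at most $R$ and length at least $2R$, a plain margin is optimal exactly when $R\le\sqrt3\sigma$.

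## 1. Introduction

A tumour that moves through a static field loses dose near its boundary. The loss can be repaired by widening the field (a margin) or by raising the intensity near the boundary (an edge enhancement). Margins have well-established recipes, most notably that of van Herk *et al* (2000). Edge enhancements arise when intensity profiles are optimized against a given motion distribution (Lind *et al* 1993, Unkelbach and Oelfke 2004; see also Sir *et al* 2006). They also arise in numerical robust planning, where the distribution is uncertain (Chan *et al* 2006, Bortfeld *et al* 2008).

Chan *et al* (2010) compared the two remedies analytically. For Gaussian motion in one dimension, they optimized a scaled margin and a rectangular edge enhancement, and found the tumour sizes, $2.28\sigma$ and $2.11\sigma$, at which each becomes useful. They extended the margin analysis to uncertain Gaussian parameters and to a sphere moving along a line. They named robust edge enhancement and three-dimensional edge enhancement as open directions. Later work has produced computational methods for uncertain distributions and coverage probabilities (Fredriksson 2012, Hristov 2025, Fredriksson *et al* 2026). To our knowledge, none of it determines the optimal robust map analytically when its shape is unrestricted.

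The first aim of this paper is to determine that map when only the mean and a bound on the variance are known. This is the information model that Scarf (1958) introduced for inventory control, and it is now standard in distributionally robust optimization (Delage and Ye 2010). The second aim is to turn the solution into a recipe for tumours of general shape. The third is to decide when a plain margin cannot be improved.

Two ingredients of the proofs are borrowed. Bounding an expectation by a quadratic minorant is the classical method for moment problems (Isii 1962). Decomposing a measure into two-point distributions with monotonically moving endpoints is familiar from martingale transport (Hobson and Klimmek 2015, Beiglböck and Juillet 2016). There, the payoff and the marginals are given. Here the payoff, which is the intensity map, is the unknown, and the worst-case distributions must be found together with it.

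Section 2 states the model and constructs the candidate maps. Section 3 answers the following questions.

(i) What is the optimal map for a spherical tumour, and when is it edge enhanced?

(ii) How much dose does robustness cost, in one dimension and for general shapes?

(iii) When is a plain margin optimal?

Section 4 discusses the scope of the results. The proofs are in the appendices.

## 2. Methods

### 2.1. Problem setup

The tumour is a compact set $K\subset\mathbb R^d$ that requires one unit of dose at every point. An *intensity map* is any Borel function $f:\mathbb R^d\to[0,\infty)$. If the tumour is displaced by a random vector $X$, the point $y$ receives the dose $\mathbb Ef(y+X)$. We call $X$ *admissible* if

$$\mathbb EX=0,\qquad \mathbb E|X|^2\le\sigma^2. \tag{1}$$

The map $f$ *covers* $K$ if $\mathbb Ef(y+X)\ge1$ for every $y\in K$ and every admissible $X$. Total dose is unaffected by the motion, so our problem is to find

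$$D(K)=\inf\Big\{\int f(x)\,dx:\ f\text{ covers }K\Big\}. \tag{2}$$

Coverage is required point by point, so the guarantee holds even if different parts of the tumour move differently. The distribution of $X$ may also be the empirical distribution of the positions in finitely many fractions. If the mean is only known to lie in a compact set $U$, we replace $K$ by the effective tumour $K+U$, following Chan *et al* (2010).

We write $B$ for the closed unit ball, $|K|$ for volume, $|\partial K|$ for surface area and $z_+=\max(z,0)$. Wherever $\sigma$ is not displayed, lengths are measured in units of $\sigma$.

### 2.2. Dome and edge-enhanced maps

Let $K$ be the ball of radius $T>0$ about the origin. For this geometry we allow the more general objective

$$\int f(x)\,\omega(|x|)\,dx, \tag{3}$$

where the weight $\omega$ is a Borel function bounded between two positive constants. For example, intensity outside the tumour may be penalized more than intensity inside it.

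Put $w(r)=\omega(r)r^{d-1}$, and let $P_{a,b}$ be the probability distribution with density proportional to $w$ on $[a,b]$. For $0\le a<T$, there is a unique $\beta(a)>T$ such that $P_{a,\beta(a)}$ has mean $T$. Let $V(a)$ be its variance. The function $V$ is continuous and tends to zero as $a\uparrow T$. We define a radial map $f^*$ according to the value of $V(0)$.

*The dome, $V(0)\le1$.* Choose $M$ so that $P_{0,M}$ has second moment $T^2+1$, and set

$$f^*(r)=\frac{(M^2-r^2)_+}{M^2-T^2-1}. \tag{4}$$

*The edge-enhanced map, $V(0)>1$.* Choose $a_1\in(0,T)$ with $V(a_1)=1$, and put $b_1=\beta(a_1)$. Pair each inner radius $a\in[0,a_1]$ with an outer radius $b(a)$ by solving

$$w(b)\,b'=-\frac{w(a)}{u^2},\qquad b(a_1)=b_1, \tag{5}$$

where $u=u(a)>1$ is defined by $u+1/u=b(a)-a$. Put $M=b(0)$ and $y_1=a_1+1/u(a_1)$. Let $h$ solve

$$h'=\frac{2h}{u-1/u} \tag{6}$$

with $h(0)=u(0)^{-2}$. Set

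$$f^*(r)=\begin{cases}1+h(a),& r=a\in[0,a_1],\\ 1+c_*\,[\,1+(r-y_1)(T-r)\,],& r\in[a_1,b_1],\\ 1-u(a)^2h(a),& r=b(a)\in[b_1,M],\\ 0,& r\ge M,\end{cases} \tag{7}$$

where $c_*>0$ is the constant that makes $f^*$ continuous. Appendices A and B show that this construction is well defined.

### 2.3. The edge profile

Define

$$\theta_1=\tfrac12\arctan\frac1{\sqrt2},\qquad \kappa=\sqrt2+\arctan\frac1{\sqrt2}\approx2.0297 .$$

The *edge profile* $F$ is a function of the signed distance $s$ from the tumour boundary, with $s<0$ inside the tumour. With $\theta$ ranging over $(0,\theta_1]$, it is given by

$$F(s)=\begin{cases}1+\sin^2\theta,& s=\kappa-2\theta-\cot\theta\in(-\infty,-\sqrt3\,],\\[2pt] 1+\dfrac{1-\sqrt2\,s-s^2}{2\sqrt6},& |s|\le\sqrt3,\\[6pt] \sin^2\theta,& s=\kappa-2\theta+\tan\theta\in[\sqrt3,\kappa),\\[2pt] 0,& s\ge\kappa.\end{cases} \tag{8}$$

The profile rises from $1$ deep inside the tumour to a peak of $1+\sqrt6/8\approx1.31$ at depth $1/\sqrt2$. It is about $1.20$ at the boundary, and it reaches zero at distance $\kappa$ outside.

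## 3. Results

### 3.1. Optimal maps for spherical tumours

**3.1.1. Analytical results.**

**Theorem 1.** *Let $K$ be a ball of radius $T$ in any dimension, and let $\omega$ be as in section 2.2. The map $f^*(|x|)$ minimizes (3) among all maps that cover $K$, radial or not. The minimum is $\int_{|x|\le M}\omega(|x|)\,dx$. If $V(0)\ne1$, the minimizer is unique up to a set of measure zero.*

*If $V(0)>1$, then $f^*$ increases strictly from the centre to a single peak at radius $(y_1+T)/2<T$. It then decreases strictly to zero at radius $M>T$.*

*For total dose ($\omega=1$), the condition $V(0)>1$ is equivalent to*

$$T/\sigma>\sqrt{d(d+2)}. \tag{9}$$

**3.1.2. Implications.** No shape was assumed, so edge enhancement is a consequence of robust optimality. The weight changes the threshold and the dimensions of the map, but no radial weight of the kind allowed makes a second enhancement useful. In three dimensions, the threshold radius for total dose is $\sqrt{15}\,\sigma$, where $\sigma$ is the root-mean-square length of the displacement vector.

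The proof also identifies the motions that force this cost. At the boundary, the critical motion is spread over the radial segment $[a_1,b_1]$. At deeper points, it spends most of its time at an inner radius $a$ and makes occasional excursions to $b(a)$.

### 3.2. The closed form in one dimension

**3.2.1. Analytical results.**

**Theorem 2.** *Let $K=[-t/2,t/2]$ and $D=D(K)$.*

*(a) If $t\le2\sqrt3\,\sigma$, the least total dose and an optimal map are*

$$D=\sqrt{3t^2+12\sigma^2},\qquad f^*(x)=\tfrac32\big(1-4x^2/D^2\big)_+ .$$

*(b) If $t>2\sqrt3\,\sigma$, let $\theta_0\in(0,\theta_1)$ solve $\cot\theta_0+2\theta_0=t/(2\sigma)+\kappa$. Then*

$$D=\frac{4\sigma}{\sin2\theta_0},\qquad f^*(x)=\frac1{\cos^2\theta_0}\Big(F\Big(\frac{|x|-t/2}{\sigma}\Big)-\sin^2\theta_0\Big)_+ . \tag{10}$$

*(c) We have $D<t+2\kappa\sigma$ for all $t$, and $D-t\to2\kappa\sigma$ as $t\to\infty$. Every scaled margin $\gamma\mathbf 1_{[-t/2-m,\,t/2+m]}$ that covers $K$ has total dose at least $t+3(t\sigma^2)^{1/3}$.*

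**3.2.2. Implications.** Above the threshold, every optimal map is obtained from the same profile $F$ by subtracting a constant, truncating at zero and rescaling. The transition is abrupt. As $t$ crosses $2\sqrt3\sigma$, the central intensity drops from $1.5$ to about $1.10$.

Part (c) shows that the extra dose of a scaled margin exceeds that of the optimal map by an unbounded factor as $t/\sigma$ grows. The difference is already substantial at moderate sizes. For $t=10\sigma$, the optimum is $D\approx13.77\sigma$, whereas the bound (C.3) shows that every scaled margin that covers $K$ delivers more than $17.35\sigma$.

Theorem 2 also solves the problem for any convex three-dimensional tumour that moves along a known direction. The constraints and the objective then separate over the lines parallel to that direction, so an optimal map is obtained by applying the theorem to each chord.

### 3.3. Tumours of general shape

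**3.3.1. Analytical results.** Let $s_K$ be the signed distance to $\partial K$, and define

$$f_K(x)=F\big(s_K(x)/\sigma\big). \tag{11}$$

**Theorem 3.** *Let the compact set $K\subset\mathbb R^d$ be a union of closed balls of radius $\sigma/\sqrt2$. Then $f_K$ covers $K$. If $K$ is also convex, then*

$$\int f_K\le|K+\kappa\sigma B|. \tag{12}$$

**Theorem 4.** *Let $K$ be the closure of a bounded open set with $C^2$ boundary. As $\sigma\to0$, both $D(K)$ and $\int f_K$ equal*

$$|K|+\kappa\sigma|\partial K|+O(\sigma^{3/2}). \tag{13}$$

*If (1) is replaced by $\mathbb EX=0$ and $\operatorname{Cov}X\preceq\sigma^2\Sigma$, for a fixed positive definite matrix $\Sigma$, then the least total dose is*

$$|K|+\kappa\sigma\int_{\partial K}\sqrt{\nu^{\mathsf T}\Sigma\nu}\;dS+O(\sigma^{3/2}), \tag{14}$$

*where $\nu$ is the outward unit normal.*

**3.3.2. Implications.** The map (11) needs only a distance transform of the contour. Its coverage guarantee is exact and does not require convexity. The hypothesis on balls holds automatically for an effective tumour $K+\mu B$ with $\mu\ge\sigma/\sqrt2$.

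For a convex tumour satisfying this hypothesis, protection against all admissible motions costs no more than a unit-intensity margin of width $2.03\sigma$. By (13), the constant $\kappa$ in (12) cannot be lowered in any dimension. By (14), anisotropic motion affects the first-order cost only through its standard deviation normal to the surface.

### 3.4. When a plain margin is optimal

**3.4.1. Analytical results.** A unit-intensity margin can guarantee coverage only if the motion is bounded. This is the case when an amplitude bound is known. It is also the case for $n$ equal fractions, because displacements $x_1,\dots,x_n$ with mean zero and mean square at most $\sigma^2$ satisfy the sharp bound $|x_i|\le\sigma\sqrt{n-1}$ (Samuelson 1968).

**Theorem 5.** *Let $K=[-t/2,t/2]$ with $t\ge2R>0$, and call $\mathbf 1_{[-t/2-R,\,t/2+R]}$ the plain margin.*

*(a) Restrict the admissible motions to those with $|X|\le R$. The plain margin minimizes total dose among all covering maps if and only if $R\le\sqrt3\,\sigma$.*

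*(b) Under the same restriction, if $R\ge(\sqrt2+\sqrt3)\sigma$, the least total dose is at least $D-2\sigma^2/R$, with $D$ as in theorem 2.*

*(c) Instead, restrict the admissible motions to empirical distributions of $n\ge2$ displacements, and take $R=\sigma\sqrt{n-1}$. The plain margin minimizes total dose if and only if $n\le4$.*

**3.4.2. Implications.** In one dimension, the choice between a plain margin and a modulated map depends on the ratio of amplitude to standard deviation. A sinusoid has ratio $\sqrt2$. If only its mean, amplitude and variance are trusted, and $t\ge2R$, a plain margin cannot be improved. Modulation becomes useful when the ratio exceeds $\sqrt3$, as it may for irregular motion with occasional large excursions.

Moment bounds are sometimes criticized because their extremal distributions exploit unbounded support (Roos *et al* 2022). Part (b) limits that effect here. Excluding all excursions beyond a large $R$ saves at most $\sigma^2/R$ per edge.

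## 4. Discussion and conclusions

We have solved the robust coverage problem under mean and variance information for spherical tumours in every dimension, with no restriction on the shape of the map. The solution has a size threshold, as in the Gaussian analysis of Chan *et al* (2010). Unlike their optimal rectangular edge enhancement, it always extends outside the tumour. The limiting profile gives an explicit covering map for general rounded tumours, and the constant $\kappa$ gives the first-order cost of robustness for smooth ones.

The model assumes a static dose distribution that is unaffected by the motion, and it allows any nonnegative map. Delivery constraints leave our lower bounds valid, but may prevent them from being attained. We also require full coverage under every admissible distribution. This is stricter than the criterion of van Herk *et al* (2000), so $\kappa$ is not a replacement for the coefficient of $\sigma$ in their recipe.

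We have not found the exact optimum for a general shape under motion in all directions, or under a covariance bound at fixed $\sigma$. The exact optimum with an amplitude bound $R>\sqrt3\sigma$ also remains open in general.

## Appendix A. Three lemmas

We take $\sigma=1$ except in the proof of theorem 4. For a quadratic polynomial $q$, write $Lq=q+q''/2$. Any distribution on $\mathbb R$ with mean $y$ and variance one gives $q$ the expectation $Lq(y)$. If $q$ is concave, a smaller variance can only increase the expectation. Hence a map $g\ge q$ covers the point $y$ whenever $q$ is concave and $Lq(y)\ge1$. The converse is classical, and we include its proof.

**Lemma 1.** *If a map $g$ on $\mathbb R$ covers the point $y$, then there are $\alpha\in\mathbb R$ and $c\ge0$ such that $g(y+x)\ge1+\alpha x+c(1-x^2)$ for all $x$.*

*Proof.* For $v\ge m^2$, let $\Gamma(m,v)$ be the infimum of $\mathbb Eg(y+X)$ over finitely supported $X$ with $\mathbb EX=m$ and $\mathbb EX^2\le v$. This function is finite and nonincreasing in $v$, and mixing distributions shows that it is convex. At the interior point $(0,1)$ it therefore has a subgradient $(\alpha,-c)$ with $c\ge0$. Since $\Gamma(0,1)\ge1$,

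$$g(y+x)\ge\Gamma(x,x^2)\ge1+\alpha x-c(x^2-1).\qquad\square$$

The next two lemmas share the following setting. Let $I$ be $[0,a_1]$ or $(-\infty,a_1]$. Let $b$ be locally Lipschitz and strictly decreasing on $I$, with $b_1=b(a_1)$. Suppose that $a_1<T<b_1$ and

$$(T-a_1)(b_1-T)>1. \tag{A.1}$$

Then $b(a)-a>2$ on $I$. Define $u>1$ by $u+1/u=b(a)-a$, and put $y(a)=a+1/u=b(a)-u$. The function $u$ decreases, so $y$ increases strictly. The point $y_1=y(a_1)$ is the smaller root of $(y-a_1)(b_1-y)=1$, and so $y_1<T$.

**Lemma 2.** *Let $h$ be a positive solution of (6) on $I$. Put $c(a)=h(a)/(1-u^{-2})$ and*

$$p_a(x)=c(a)\,[\,1-(x-y(a))^2\,].$$

*There is $c_*>0$ such that $p_*(x)=c_*[\,1+(x-y_1)(T-x)\,]$ and $G=\max(p_*,\sup_{a\in I}p_a)$ satisfy*

$$G(a)=h(a),\qquad G(b(a))=-u^2h(a)\quad(a\in I),\qquad G=p_*\ \text{on }[a_1,b_1].$$

*Moreover, $Lp_a(y(a))=0$, $Lp_*\ge0$ on $[y_1,T]$, and $Lp_*(T)=0$. The function $G$ is nonincreasing on $[T,\infty)$ and strictly decreasing on $b(I)$.*

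*Proof.* From (6) and $y'=1-u'/u^2$, we have almost everywhere

$$\frac{c'}c=\frac{2}{u-1/u}-\frac{2u'}{u(u^2-1)}=\frac{2y'}{u-1/u}>0 .$$

Writing $\xi=x-y(a)$, we obtain the key identity

$$\partial_ap_a(x)=c'\,[\,1-\xi^2+(u-1/u)\xi\,]=c'(a)\,(x-a)\,(b(a)-x). \tag{A.2}$$

The intervals $[a,b(a)]$ shrink as $a$ increases. By (A.2), $p_a(x)$ increases with $a$ while $x$ lies in the interval, and decreases after $x$ has left it. So if $x$ is an endpoint of $[a,b(a)]$, the supremum of the family at $x$ is $p_a(x)$. If $x\in[a_1,b_1]$, it is $p_{a_1}(x)$. Substitution gives $p_a(a)=h(a)$ and $p_a(b(a))=-u^2h(a)$.

Now define

$$p_*(x)=p_{a_1}(x)+\lambda(x-a_1)(b_1-x),\qquad \lambda=\frac{c(a_1)(T-y_1)^2}{(T-a_1)(b_1-T)-1}>0 .$$

Then $Lp_*$ vanishes at $y_1$ and at $T$. Thus $Lp_*(x)=c_*(x-y_1)(T-x)$ with $c_*=c(a_1)+\lambda$, which gives the stated form of $p_*$. Also, $p_*\ge p_{a_1}$ on $[a_1,b_1]$ and $p_*\le p_{a_1}$ elsewhere, with equality at the endpoints. The formulae for $G$ follow.

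All these parabolas have their vertex to the left of $T$, and the maximum defining $G$ is attained at each point of $b(I)$. This proves the monotonicity statements. $\square$

**Lemma 3.** *Suppose in addition that, for some weight $w$, the distribution $P_{a_1,b_1}$ has mean $T$ and variance one, and that $b$ satisfies (5). If $a_0\in I$ and $g$ covers $[a_0,T]$, then*

$$\int_{a_0}^{b(a_0)}(g-1)\,w\ge0 .$$

*Furthermore, $\int_{a_0}^{b(a_0)}Gw=0$.*

*Proof.* Substitute $r=b(a)$ on $[b_1,b(a_0)]$ and use (5). This gives

$$\int_{a_0}^{b(a_0)}(g-1)w=\int_{a_1}^{b_1}(g-1)w+\int_{a_0}^{a_1}\Big[g(a)-1+\frac{g(b(a))-1}{u^2}\Big]w(a)\,da. \tag{A.3}$$

The first term on the right is nonnegative, by coverage of $T$ under $P_{a_1,b_1}$. The distribution

$$Q_a=\frac{u^2\delta_a+\delta_{b(a)}}{1+u^2}$$

has mean $y(a)\in[a_0,T]$ and variance one. Coverage of $y(a)$ under $Q_a$ makes the bracket nonnegative. If $g$ is replaced by $1+G$, then the first term and the bracket both vanish, by lemma 2. $\square$

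## Appendix B. Proof of theorem 1

### B.1. Construction and shape

Suppose that $V(0)>1$. The expectation of $(r-a_1)(b_1-r)$ under $P_{a_1,b_1}$ is positive and equals $(T-a_1)(b_1-T)-1$. Hence (A.1) holds.

Let $W(r)=\int_0^rw$. In the variable $z=W(b)$, equation (5) reads $z'=-w(a)/u^2$. On the region $0\le a\le a_1$, $z\ge W(b_1)$, the right side is bounded, measurable in $a$ and uniformly Lipschitz in $z$. A solution run backwards from $a_1$ stays in this region. Picard iteration therefore gives a unique solution on $[0,a_1]$, and the resulting $b$ is Lipschitz and strictly decreasing.

Apply lemma 2. The choice $h(0)=u(0)^{-2}$ gives $G(M)=-1$. The function $G$ increases strictly on $[0,a_1]$, equals $p_*$ on $[a_1,b_1]$, decreases strictly on $[b_1,M]$ and is at most $-1$ beyond $M$. Thus $f^*=(1+G)_+$ on $[0,\infty)$, and it has the stated shape.

For $\omega=1$, the distribution $P_{0,b}$ has mean $db/(d+1)$ and second moment $db^2/(d+2)$. Hence $V(0)=T^2/(d(d+2))$, which gives (9).

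### B.2. Coverage

The dome covers $K$ because $\mathbb E|y+X|^2\le T^2+1$ for $y\in K$.

For the edge-enhanced map, suppose that $q(r)=A-c(r-v)^2$ satisfies $q\le f^*$ on $[0,\infty)$, with $c,v\ge0$. For any unit vector $e$,

$$f^*(|x|)\ge A-c(|x|-v)^2\ge A-c\,|x-ve|^2 .$$

The dose at the point $re$ is therefore at least $Lq(r)$. Put $y_0=y(0)$. The parabolas $1+p_a$ give coverage at all radii in $[y_0,y_1]$, and $1+p_*$ gives coverage at all radii in $[y_1,T]$.

For the remaining radii, put

$$q(r)=1+p_0(r)-\lambda_0\,r(M-r),\qquad \lambda_0=p_0'(0)/M>0 .$$

Then $q'(0)=q(M)=0$ and $q(0)>0$, so $q(r)=q(0)(1-r^2/M^2)$. We have $q\le1+p_0\le f^*$ on $[0,M]$, and $q\le0$ beyond $M$. Since $y_0(M-y_0)=1$, we have $Lq(y_0)=1$. As $Lq$ decreases on $[0,\infty)$, all radii in $[0,y_0]$ are covered.

### B.3. Optimality

In polar coordinates, the objective (3) is

$$\frac12\int_{S^{d-1}}\int_{\mathbb R}f(re)\,w(|r|)\,dr\,de .$$

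Motion along a line is admissible, so each restriction $g(r)=f(re)$ of a covering map covers $[-T,T]$. It suffices to show that every such $g$ satisfies

$$\int_{\mathbb R}g(r)\,w(|r|)\,dr\ge2W(M), \tag{B.1}$$

with equality for $g(r)=f^*(|r|)$.

If $V(0)>1$, apply lemma 3 with $a_0=0$ to $g(r)$ and to $g(-r)$.

If $V(0)\le1$, then $M\ge\beta(0)$, so the mean $m$ of $P_{0,M}$ is at least $T$. Consider the two probability densities

$$\frac{w(|r|)}{2W(M)}\Big(1\pm\frac Tm\operatorname{sgn}r\Big),\qquad |r|\le M. \tag{B.2}$$

They have means $\pm T$ and variance one. Averaging the two coverage constraints gives (B.1). The dome satisfies both constraints with equality.

### B.4. Uniqueness

An optimal map attains equality in (B.1) on almost every line. It therefore suffices to show that a covering map $g$ attaining equality agrees with $f^*(|r|)$ almost everywhere.

For each $y\in[-T,T]$, lemma 1 gives a minorant $q_y(y+x)=1+\alpha_yx+c_y(1-x^2)$ of $g$. It is at least $(|\alpha_y|+3c_y)/4$ for all $x$ in one of the intervals $[\frac14,\frac12]$ and $[-\frac12,-\frac14]$. Since $\int gw<\infty$, the coefficients are bounded uniformly in $y$. Hence $(\sup_yq_y)_+$ is locally Lipschitz. It covers $[-T,T]$ and is at most $g$, so by (B.1) it equals $g$ almost everywhere. We replace $g$ by this function. The proof of (B.1) used only $[-M,M]$, so $g(r)=0$ for $|r|\ge M$.

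Suppose that $V(0)<1$. Then $m>T$, and the densities (B.2) are positive almost everywhere on $[-M,M]$. Under the density with mean $T$, both $g$ and its minorant $q_T$ have expectation one. Thus $g=q_T$ on $[-M,M]$. The conditions $q_T(\pm M)=0$ and $Lq_T(T)=1$ identify $g$ as the dome.

Suppose that $V(0)>1$. By symmetry of the argument, we need only consider $r\ge0$. Equality in (A.3), together with continuity, gives

$$u^2g(a)+g(b(a))=u^2+1\qquad(0\le a\le a_1). \tag{B.3}$$

In particular, $g(0)=1+u(0)^{-2}$.

By (5), the preimage of a null set under $b$ is null. So for almost every $a$, the function $g$ is differentiable at both $a$ and $b(a)$. Fix such an $a$ and put $y=y(a)$. Since $0<y<T$, small translates of $Q_a$ also give $g$ an expectation of at least one. Hence $u^2g'(a)+g'(b(a))=0$.

By (B.3), $q_y$ touches $g$ at $a$ and $b(a)$, so their derivatives agree at these points. As $q_y'$ is affine, it follows that $\alpha_y=q_y'(y)=0$. Therefore

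$$g(a)-1=c_y(1-u^{-2}),\qquad g'(a)=2c_y/u .$$

Thus $g-1$ solves (6) almost everywhere, with the same initial value as $h$. This proves that $g=f^*$ on $[0,a_1]$, and (B.3) extends the equality to $[b_1,M]$.

Finally, the first term on the right of (A.3) vanishes, so $g=q_T$ on $[a_1,b_1]$. On that interval, $g-f^*$ is a quadratic that vanishes at both endpoints and has zero mean under $P_{a_1,b_1}$. It is therefore zero. $\square$

## Appendix C. The edge profile and proof of theorem 2

### C.1. The edge profile

In the setting of appendix A, take $w=1$, $T=0$ and $I=(-\infty,-\sqrt3]$. Define the pairing by

$$a=\kappa-2\theta-\cot\theta,\qquad b=\kappa-2\theta+\tan\theta,\qquad 0<\theta\le\theta_1 . \tag{C.1}$$

Then $u=\cot\theta$, $da/d\theta=u^2-1$ and $db/d\theta=u^{-2}-1$, so (5) holds. Since $\cot\theta_1=\sqrt3+\sqrt2$, we have $[a_1,b_1]=[-\sqrt3,\sqrt3]$ and $y_1=-\sqrt2$. The uniform distribution on this interval has mean zero and variance one.

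The function $h=\sin^2\theta$ solves (6), and $1-u^2h=\sin^2\theta$. The condition $p_*(a_1)=h(a_1)$ reads $c_*(\sqrt6-2)=\frac12-\frac1{\sqrt6}$, so $c_*=1/(2\sqrt6)$. Thus $F=(1+G)_+$.

By lemma 2, for each $y\le-\sqrt2$ there is $c>0$ such that the first inequality below holds for all $s$. The second also holds for all $s$:

$$F(s)\ge1+c\,[\,1-(s-y)^2\,],\qquad F(s)\ge1+c_*\big[\tfrac32-(s+1/\sqrt2)^2\big]. \tag{C.2}$$

In particular, $F$ covers $(-\infty,0]$. From (8), $F$ is Lipschitz and $|F(s)-\mathbf 1_{s\le0}|\le C/(1+s^2)$. Letting $a_0\to-\infty$ in lemma 3 gives

$$\int_{-\infty}^\kappa(F-1)\,ds=0,\qquad\text{that is,}\qquad\int_{\mathbb R}(F-\mathbf 1_{s\le0})\,ds=\kappa .$$

### C.2. Finite tumours

Let $T=t/2$ and $w=1$. Then $V(a)=(T-a)^2/3$.

For $T\le\sqrt3$, we have $M^2=3(T^2+1)$, and theorem 1 gives (a). The argument for the dome also applies when $T=0$.

For $T>\sqrt3$, the solution of (5) is (C.1) translated by $T$. It reaches $a=0$ at $\theta=\theta_0$. Hence $M=\cot\theta_0+\tan\theta_0=2/\sin2\theta_0$ and $h=\sin^2\theta/\cos^2\theta_0$. This proves (b).

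In case (a), $D\le t+2\sqrt3<t+2\kappa$. In case (b), $D=t+2\kappa-2(2\theta_0-\tan\theta_0)$, where the last bracket is positive and tends to zero as $t\to\infty$.

Finally, test a scaled margin at $y=T$ against the motion that equals $u$ with probability $1/(1+u^2)$ and $-1/u$ otherwise. For every $u>m$, coverage requires $\gamma\ge1+u^{-2}$. Thus $m>0$, and the total dose is at least

$$(t+2m)(1+m^{-2})\ge t+2m+t/m^2\ge t+3t^{1/3}. \tag{C.3}$$

This proves (c). $\square$

## Appendix D. General shapes

### D.1. Proof of theorem 3

The function $s=s_K$ is 1-Lipschitz. Let $y\in K$. If $s(y)\le-\sqrt2$, the first inequality in (C.2) gives $f_K(x)\ge1+c(1-|x-y|^2)$, so $y$ is covered.

Otherwise, there is a point $v$ with $s(v)=-1/\sqrt2$ and $|v-y|\le1/\sqrt2$. If $s(y)\le-1/\sqrt2$, it lies on the segment from $y$ to a nearest boundary point. If $s(y)>-1/\sqrt2$, it lies on the segment from $y$ to the centre of a ball of radius $1/\sqrt2$ in $K$ that contains $y$. The second inequality in (C.2) gives

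$$f_K(x)\ge1+c_*\big(\tfrac32-|x-v|^2\big).$$

Since $\mathbb E|y+X-v|^2\le\frac12+1$, the point $y$ is covered.

Now let $K$ be convex. The sets $\{s\le\tau\}$ are nested and convex, so their surface areas $A(\tau)$ are nondecreasing, with $A=0$ when the set is empty. The function $F-1$ is positive to the left of $\tau_0=(\sqrt6-\sqrt2)/2$ and negative to its right. By the coarea formula,

$$\int f_K-|K+\kappa B|=\int_{-\infty}^\kappa(F-1)A\,d\tau\le A(\tau_0)\int_{-\infty}^\kappa(F-1)\,d\tau=0.\qquad\square$$

### D.2. Proof of theorem 4

We restore $\sigma$ and take it small. The change of variables $x\mapsto\Sigma^{-1/2}x$ reduces (14) to the case $\Sigma=I$, because

$$\det\Sigma^{1/2}\,\big|\partial(\Sigma^{-1/2}K)\big|=\int_{\partial K}|\Sigma^{1/2}\nu|\,dS .$$

Every motion satisfying (1) has covariance at most $\sigma^2I$. A lower bound under (1) therefore applies to both problems.

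Choose $\rho>0$ so that the normal coordinates $z+\tau\nu(z)$, with $z\in\partial K$, are valid for $|\tau|\le\rho$. In this collar, their Jacobian is $1+O(|\tau|)$ and $s=s_K$ has bounded second derivatives.

*Lower bound.* Let $f$ cover $K$. Taking $X=0$ shows that $f-\mathbf 1_K\ge0$. For each $z\in\partial K$, the function $g(\tau)=f(z+\tau\nu(z))$ covers $[-\rho,0]$. Apply lemma 3 to the pairing (C.1), scaled by $\sigma$, with $a_0=-\sqrt\sigma$. The corresponding $\theta$ is $O(\sqrt\sigma)$, so

$$\int_{a_0}^{b(a_0)}(g-\mathbf 1_{\tau\le0})\,d\tau\ge b(a_0)=\kappa\sigma-O(\sigma^{3/2}).$$

The integrand is nonnegative, and the Jacobian on this segment is at least $1-O(\sqrt\sigma)$. Integrating over $z$ gives the lower bound in (13).

*Upper bound under (1).* For small $\sigma$, theorem 3 applies, so $f_K$ covers $K$. The integral and decay estimates of appendix C.1, used in normal coordinates, give

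$$\int f_K=|K|+\kappa\sigma|\partial K|+O\big(\sigma^2\log(1/\sigma)\big).$$

This proves (13).

*Upper bound under $\operatorname{Cov}X\preceq\sigma^2I$.* Now $\mathbb E|X|^2\le d\sigma^2$. For $y\in K$, let $\Delta=1-\mathbb Ef_K(y+X)$ be the shortfall in dose. Since $f_K\ge1$ on $K$, Markov's inequality gives $\Delta\le d\sigma^2/s(y)^2$.

If $|s(y)|\le\rho/2$, then for all $x$,

$$|s(y+x)-s(y)-\nabla s(y)\cdot x|\le C|x|^2 .$$

This follows from Taylor's theorem for $|x|\le\rho/2$, and from the Lipschitz bound for larger $x$. The scalar $\nabla s(y)\cdot X$ is an admissible one-dimensional motion. Since $F$ is Lipschitz and covers the half-line, we obtain $\Delta\le C'\sigma$.

Use the second estimate when $s(y)^2\le\sigma$, and the first otherwise. Together they give $\Delta\le C_1\eta(y)$ on $K$, where

$$\eta(x)=\frac{\sigma^2}{\sigma+s(x)^2}\,\mathbf 1_{s(x)\le1}$$

and $C_1$ is independent of $y$, $X$ and $\sigma$.

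With probability at least $1/2$, we have $|X|\le\sqrt\sigma$, and then $\eta(y+X)\ge\eta(y)/3$. Hence $f_K+6C_1\eta$ covers $K$. Since $\int\eta=O(\sigma^{3/2})$, this proves (14). $\square$

## Appendix E. Proof of theorem 5

Put $T=t/2$. In every case, the plain margin covers $K$.

*(a)* If $R\le\sqrt3$, the uniform distribution on $[-R,R]$ is admissible. Any covering map therefore has integral at least $2R$ over each of $[T-R,T+R]$ and $[-T-R,-T+R]$. Taking $X=0$ shows that it is at least one between these intervals. Its total dose is thus at least $t+2R$, which is that of the plain margin.

If $R>\sqrt3$, let $k(x)=(x+R)(1/R-x)$ on $[-R,R]$, and let $k=0$ elsewhere. We claim that $\mathbb Ek(y+X)\ge0$ for all $y\le0$.

If $y\le1/R-R$, then $y+X\le1/R$, where $k\ge0$. If $1/R-R<y\le0$, we use the fact that $k$ dominates its defining polynomial on $(-\infty,R]$. This gives

$$\mathbb Ek(y+X)\ge(y+R)(1/R-y)-1=-y\,(y+R-1/R)\ge0 ,$$

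and the claim follows.

However, $\int k=2R(1-R^2/3)<0$. For small $\varepsilon>0$, adding $\varepsilon[k(x-T)+k(-x-T)]$ to the plain margin therefore gives a nonnegative covering map with smaller total dose.

*(b)* Here $T\ge R>\sqrt3$, so theorem 2(b) applies, and $u(0)=T+\kappa-2\theta_0>R\ge u(a_1)$. Choose $a_0\in(0,a_1]$ with $u(a_0)=\cot\theta=R$. For this $a_0$, the proof of lemma 3 uses only motions with $|X|\le R$. Apply it at both edges, and use $g\ge1$ on $[-a_0,a_0]$. The total dose is then at least $2b(a_0)$. By (C.1),

$$M-b(a_0)\le2\theta-\tan\theta\le\tan\theta=1/R ,$$

and $D=2M$.

*(c)* If $n\ge5$, then $R=\sqrt{n-1}>\sqrt3$, and the improved map from (a) still covers $K$.

If $n\le4$, embed $H=\{x\in\mathbb R^n:\sum x_i=0\}$ isometrically as a subspace of $\mathbb R^3$. Choose a uniform point on the sphere of radius $\sqrt n$ in $\mathbb R^3$, and project it orthogonally onto $H$. The result $(x_1,\dots,x_n)$ always has mean zero and mean square at most one.

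Each $x_i$ is the inner product of the random point with a vector of length $\sqrt{1-1/n}$. By Archimedes' theorem on spherical zones, it is uniform on $[-R,R]$. The uniform distribution on $[-R,R]$ is therefore a mixture of admissible $n$-fraction motions, and the lower bound in (a) applies. $\square$
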